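# Harmonizing Federated Optimization with Expiring Client Memory via Harmonic Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated optimization misses the centralized objective when clients participate at unequal, unknown rates. Existing corrections rely on client identifiers or on state that is never erased. The HaFedHo method of Lu et al. uses a much weaker resource: a client consults its own previous update only if it took part in the preceding round. We ask how close any method can get to centralized training when client memory expires after $\tau$ idle rounds. Consider $n$ anonymous clients with participation probabilities in $[a,b]$, a smooth strongly convex objective, and $\log^3 n\le T\le n$ rounds. We prove that the minimax excess loss is $(nT)^{-\omega+o(1)}$, where $\omega$ is the harmonic measure of an explicit planar set. The exponent is positive already at $\tau=1$. It equals one exactly when $\tau\ge(1+\sqrt{1-a})/(1-\sqrt{1-a})$, about four times the mean return time of the rarest client. The upper bound uses only sums of reweighted gradients. The lower bound allows unlimited computation and communication.

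## 1 Introduction

Federated Learning (FL) [McMahan *et al.*, 2017] trains a shared model on data that stay with the clients. Its benchmark is the model that centralized training on all the data would produce.

Partial participation puts this benchmark at risk. Some devices are available more often than others, so averaging the received updates optimizes a reweighted objective [Wang and Ji, 2024]. Undoing the reweighting requires information about how often each client returns. Yet cross-device clients typically have neither usable identifiers nor durable state [Kairouz *et al.*, 2021].

Most methods sit at one of two extremes. SCAFFOLD [Karimireddy *et al.*, 2020] and FedDyn [Acar *et al.*, 2021] keep client state indefinitely, while Mime [Karimireddy *et al.*, 2021] keeps none. HaFedHo [Lu *et al.*, Algorithm 1] lies in between. A client subtracts its own last upload from the broadcast aggregate if it was sampled in the previous round, and otherwise uses the broadcast unchanged. Its private state therefore matters only until it misses a round.

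HaFedHo uses this memory to avoid counting a client twice within randomly selected cohorts. We ask what else the memory can do. *Can state that expires after $\tau$ idle rounds recover the centralized objective under unknown participation rates, and at what rate?*

Because clients keep forgetting, none of them ever learns its own participation rate. One might therefore expect an error floor for every finite $\tau$. We show that there is none. Our contributions are:

- **The exact exponent.** For every $\tau\ge1$, the minimax excess loss is $(nT)^{-\omega+o(1)}$, with $\omega\in(0,1]$ given in Definition 1. For HaFedHo's lifetime $\tau=1$ and participation rates between $0.1\%$ and $0.4\%$, we have $\omega\approx1/4$.
- **A sharp critical lifetime.** Let $a$ be the smallest allowed participation rate, and put
$$\tau_c=\frac{1+\sqrt{1-a}}{1-\sqrt{1-a}}\in\Big(\frac4a-3,\ \frac4a-2\Big).\tag{1}$$
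Above $\tau_c$, the minimax excess loss has order $1/(nT)$, with no logarithmic factor. Below $\tau_c$, it is polynomially larger.
- **A lower bound for all protocols.** The server sees dependent, unlabelled fragments of each client's history. Our main technical tool bounds the information in these fragments, including at complex values of a participation rate.

## 2 Preliminaries

### 2.1 Federated Learning

There are $n$ clients with losses $f_i:\mathbb R^d\to\mathbb R$. The centralized objective is
$$\Gamma(\boldsymbol w)=\frac1n\sum_{i=1}^n f_i(\boldsymbol w),$$
with minimizer $\boldsymbol w^*$ and minimum $\Gamma^*$.

Client $i$ is active in round $t$ if $\xi_{i,t}=1$, where the $\xi_{i,t}\sim\mathrm{Bernoulli}(q_i)$ are independent. The rates $q_i$ lie in $I=[a,b]$, with $0<a<b<1$. They may depend arbitrarily on the losses, and neither the server nor the clients know them. The interval $I$, the population size $n$ and the number of rounds $T$ are public.

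### 2.2 Training with Expiring Memory

Fix an integer **lifetime** $\tau\ge1$. A client's state starts blank and is erased after $\tau$ consecutive inactive rounds. Its active rounds thus split into **sessions**, which are maximal runs with successive gaps at most $\tau$.

All clients run the same program. The program may use the round number, the client's loss and state, messages from the server, and fresh randomness. It has no access to the index $i$, and the server meets the active clients in a fresh random order in each round. A client may invent a pseudonym, but the pseudonym expires with its state. Computation, state size, server memory and communication within a round are unlimited.

Let $X$ be the multiset of all pairs (loss, session), where a session is recorded as a set of rounds. Any protocol can be simulated from $X$ by running one copy of the client program per session. Hence **every protocol's output is a randomized function of $X$**.

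## 3 Related Works

Earlier work can be grouped by what is known about the sender of an update.

**Debiasing with Persistent State.** MIFA [Gu *et al.*, 2021] retains the latest update of every client. Sun *et al.* [2025] estimate each client's participation frequency. FedSWE [Xiang *et al.*, 2026] multiplies an update by the time since the client last participated. FedAU [Wang and Ji, 2024] is the closest method to ours, and we take from it the idea of computing scalar weights from participation gaps. It averages gaps over the whole run, truncating them at a cutoff of order $a^{-1}\log T$ so that the bias vanishes. These works cover non-convex losses, and several allow more general availability. All of them use a record that survives arbitrarily long absences. We remove that requirement and determine the cost of doing so.

**Optimization without Indices.** Arjevani [2017] and Arjevani *et al.* [2020] study finite sums whose terms are sampled without revealing their indices. Sampling there is uniform, so there is no participation bias, and the terms keep no state.

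**Estimating the Unseen.** Our hard instances resemble capture–recapture with unequal catchability [Chao, 1987; Link, 2003], with marks that wear off. Wu and Yang [2019] estimate support size using a polynomial that equals one at zero and is small on an interval. Polyanskiy *et al.* [2017] and Polyanskiy and Wu [2019] use complex analysis to obtain minimax exponents, including transitions between parametric and slower rates. We build on these ideas. Their general theorems assume one independent observation per individual. Here an individual produces many dependent observations that cannot be linked, which calls for a different lower bound.

**Stable Analytic Continuation.** The loss of accuracy in extrapolating a bounded analytic function is classical; see Demanet and Townsend [2019] and Trefethen [2020]. Lemma 2 is a version of this principle and is not claimed as new. Our contribution is to identify the domain that expiring memory produces and to show that it governs all protocols.

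## 4 Methodology

### 4.1 Motivation

Suppose an active client multiplies its loss by a weight $A$ computed from its session, and put $A=0$ when it is inactive. If $\mathbb E_qA=1$ for every $q\in I$, the weighted losses reproduce $\Gamma$ in expectation.

For a gap $g\in[\tau]$ and a list of gaps $\mathbf g=(g_1,\dots,g_j)$, write
$$u_g(z)=z(1-z)^{g-1},\qquad u_{\mathbf g}(z)=\prod_{l=1}^j u_{g_l}(z).$$
The empty list has $u_{\mathbf g}=1$. Consider a client of rate $q$ with an infinite past. It is active and remembers exactly the gaps $\mathbf g$, most recent first, with probability $q(1-q)^\tau u_{\mathbf g}(q)$. Its mean weight is therefore the value at $z=q$ of
$$z(1-z)^\tau\sum_{j\ge0}\sum_{\mathbf g\in[\tau]^j}A(\mathbf g)\,u_{\mathbf g}(z).\tag{2}$$

If $\mathbb E_qA^2<\infty$, Cauchy–Schwarz bounds the $j$-th inner sum by a constant times $H_q(z)^{j/2}$, where
$$H_q(z)=\sum_{g=1}^\tau\frac{|u_g(z)|^2}{u_g(q)}=\frac{|z|^2}{q}\sum_{l=0}^{\tau-1}\Big(\frac{|1-z|^2}{1-q}\Big)^{l}.\tag{3}$$
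So (2) is holomorphic on $\{H_q<1\}$. It vanishes at $0$, whereas we want it to equal one on $I$. The following number measures how strongly these requirements conflict.

**Definition 1 (Memory Exponent).** Let $H=\min_{q\in I}H_q$ and $\Omega=\{z\in\mathbb C:H(z)<1\}$. Define
$$\omega=\mathbb P\big(\text{planar Brownian motion from }0\text{ leaves }\Omega\text{ before it hits }I\big).$$

For $\tau=1$, the set $\Omega$ is the disc $|z|<\sqrt b$. Once $\tau$ reaches $\tau_c$, it splits into pieces that separate $0$ from $I$, and the conflict disappears.

**Proposition 1.** *If $\tau>\tau_c$, some session weight satisfies $\mathbb E_qA=1$ and $\mathbb E_qA^2<\infty$ for all $q\in I$. If $\tau<\tau_c$, none does.*

*Proof.* See Supplement B. □

### 4.2 Session-Weighted Rectification

**Weights from Recent Gaps.** The method uses a depth $J$ and a table of real coefficients $c(\mathbf g)$, both independent of the data. An active client that remembers gaps $g_1,\dots,g_s$, most recent first, uses the rectified loss $A_{i,t}f_i$ with
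$$A_{i,t}=\sum_{j=0}^{\min(s,J)}c(g_1,\dots,g_j).\tag{4}$$
Weights may be negative. The client needs to store only $J+1$ timestamps.

**Choosing the Table.** Let $c$ minimize the convex function $\mathsf b(c)+\mathsf s(c)/\sqrt{nT}$, where
$$\begin{aligned}\mathsf b(c)&=\max_{q\in I}\Big|1-q\sum_{j\le J}\sum_{\mathbf g\in[\tau]^j}c(\mathbf g)u_{\mathbf g}(q)\Big|,\\ \mathsf s(c)&=\max_{q\in I}\sum_{j\le J}\Big((2j\tau+1)\sum_{\mathbf g\in[\tau]^j}c(\mathbf g)^2u_{\mathbf g}(q)\Big)^{1/2}.\end{aligned}\tag{5}$$
These quantities control bias and standard deviation. Averaging $c$ over lists of equal length and equal sum preserves $\mathsf b$ and cannot increase $\mathsf s$. Thus $O(\tau J^2)$ variables suffice.

**Algorithm 1: Session-Weighted Rectification**

*Input:* table $c$, depth $J$, phase lengths $L_1,\dots,L_K$, smoothness constant $\beta$, and $\boldsymbol w^0=0$.
*Output:* $\boldsymbol w^K$.

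For each phase $k=1,\dots,K$:

1. For $J\tau$ rounds, active clients only record timestamps.
2. In each of the next $L_k$ rounds, each active client records its timestamp and computes (4). It uploads $A_{i,t}$ times a stochastic gradient of $f_i$ at $\boldsymbol w^{k-1}$.
3. The server divides the sum of these uploads by $nL_k$ to obtain $\boldsymbol h^k$, and sets $\boldsymbol w^k=\boldsymbol w^{k-1}-\boldsymbol h^k/\beta$.

The server needs only sums of uploads.

### 4.3 Theoretical Analysis

Fix known constants $0<\alpha\le\beta$, $D>0$, $\zeta>0$ and $\sigma\ge0$.

**Assumption 1 (Heterogeneity at the Optimum).** $\frac1n\sum_i\|\nabla f_i(\boldsymbol w^*)\|^2\le\zeta^2$.

**Assumption 2 (Bounded Variance).** Stochastic gradients use fresh samples, are unbiased, and have variance at most $\sigma^2$.

**Assumption 3 (Curvature).** Each $f_i$ is $\beta$-smooth, $\Gamma$ is $\alpha$-strongly convex, and $\|\boldsymbol w^*\|\le D$.

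**Definition 2 (Minimax Excess Loss).** Let $\mathcal R_\tau(n,T)=\inf\sup\mathbb E[\Gamma(\hat{\boldsymbol w})-\Gamma^*]$. The infimum is over the $T$-round protocols of Section 2.2. The supremum is over rates in $I$ and instances satisfying Assumptions 1–3.

Below, $\delta\in(0,\omega)$ is arbitrary. Constants $C$ and the meaning of "large $n$" may depend on $\delta$ and the fixed parameters, including $a,b,\tau$, but not on $n,T,d$. Put
$$\varepsilon=\begin{cases}(nT)^{-1},&\tau>\tau_c,\\ (nT)^{-\omega+\delta},&\tau\le\tau_c.\end{cases}$$

**Theorem 1 (Estimation Error Bound).** *There is a depth $J=O(\log(nT))$ such that a phase at model $\boldsymbol w$ with $L\le T$ reporting rounds satisfies, conditionally on earlier phases,*
$$\mathbb E\|\boldsymbol h-\nabla\Gamma(\boldsymbol w)\|^2\le C\varepsilon\,\frac TL\Big(\sigma^2+\frac1n\sum_i\|\nabla f_i(\boldsymbol w)\|^2\Big).$$

*Proof.* See Supplement C. □

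**Theorem 2 (Convergence).** *For large $n$ and $\log^3n\le T\le n$, Algorithm 1 with the phase lengths (8) uses at most $T$ rounds and satisfies $\mathbb E[\Gamma(\boldsymbol w^K)-\Gamma^*]\le C\varepsilon$.*

*Proof.* See Supplement C. □

**Theorem 3 (Lower Bound).** *For large $n$ and $1\le T\le n$,*
$$\mathcal R_\tau(n,T)\ge C^{-1}\max\{(nT)^{-\omega-\delta},\,(nT)^{-1}\}.$$
*This holds already for one-dimensional quadratics with exact gradients.*

*Proof.* See Supplement D. □

**Theorem 4 (Critical Lifetime).** *If $1\le\tau<\tau_c$, then $0<\omega<1$. If $\tau\ge\tau_c$, then $\omega=1$.*

*Proof.* See Supplement A. □

**Analysis:** Uniformly over $\log^3n\le T\le n$, these theorems give
$$\boxed{\ \mathcal R_\tau(n,T)=(nT)^{-\omega+o(1)},\qquad \mathcal R_\tau(n,T)\asymp\frac1{nT}\ \text{ if }\tau>\tau_c.\ }$$
With no client memory, no positive exponent is possible in this range (Remark 1). The first round of memory therefore makes polynomial convergence possible. Beyond $\tau_c$, a longer fixed lifetime improves only the constant. The threshold does not depend on $b$.

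## 5 Quantitative Examples

### 5.1 One-Round Memory at Low Participation

The Green function of $\mathbb C\setminus I$ with pole at infinity is
$$\psi(z)=\operatorname{arccosh}\frac{|z-a|+|z-b|}{b-a}.$$
It is harmonic off $I$ and vanishes on $I$. On the circle $|z|=\sqrt b$, it ranges from $\psi(\sqrt b)$ to $\psi(-\sqrt b)$. For $\tau=1$, optional stopping therefore gives
$$\frac{\psi(0)}{\psi(-\sqrt b)}\le\omega\le\frac{\psi(0)}{\psi(\sqrt b)}.\tag{6}$$

| Participation range | Bounds on $\omega$ at $\tau=1$ | Least $\tau$ with rate $1/(nT)$ |
|---|---|---|
| 5% to 20% | 0.403 to 0.515 | 78 |
| 0.5% to 2% | 0.295 to 0.311 | 798 |
| 0.1% to 0.4% | 0.245 to 0.251 | 3998 |

The last row contains the $0.2\%$ rate tested by Lu *et al.* If $b\to0$ with $b/a$ fixed, then (6) gives $\omega\sim2\psi(0)/\log(1/b)$. Although consecutive visits become rare, the exponent decays only logarithmically.

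### 5.2 Comparison with Simpler Weights

Under expiry, the elapsed-time weight becomes $\min(\text{gap},\tau+1)$. Its mean is $1-(1-q)^{\tau+1}$, which varies with $q$, so it leaves a bias at every fixed lifetime. Algorithm 1 has no such floor.

Negative weights can be unavoidable. For $\tau=1$, $b\le1/2$ and $A\ge0$, formula (2) gives $\mathbb E_bA\ge\frac{b(1-b)}{a(1-a)}\mathbb E_aA$. The two means cannot both approach one.

## 6 Limitations and Future Work

**Asymptotic Scope.** The parameters $a,b,\tau$ are fixed, and the constants may be large at low participation. We report no training experiments. For $\tau\le\tau_c$, we determine the exponent but not the subpolynomial factors. Horizons $T\gg n$ and time-varying availability are not covered.

**Anonymity.** The lower bound is a worst-case statement and uses clients with identical losses. If all datasets are distinct and the server may fingerprint them, the data themselves act as permanent identifiers. Algorithm 1 does not use fingerprints.

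## 7 Conclusion

The one-round memory in HaFedHo is enough, when used to compute weights, to approach the centralized optimum under unknown participation rates. For every lifetime, the best convergence exponent is a harmonic measure. It reaches one at the critical lifetime (1), where the associated planar set separates zero from the possible rates.

# Supplementary Material

## A. Geometry and the Critical Lifetime

Note that $H_q(q)=1-(1-q)^\tau$. For $\rho>\rho_0:=1-(1-b)^\tau$, let $\Omega_\rho=\{H<\rho\}$, and define $\omega_\rho$ as in Definition 1 with $\Omega_\rho$ in place of $\Omega$. The function $H$ is continuous and $H(z)\ge|z|^2/b$. Thus $\Omega_\rho$ is a bounded open set containing $0$ and $I$. We write $\|\cdot\|_E$ for the supremum norm on $E$.

**Lemma 1.**

1. *Each component of $\Omega_\rho$ is simply connected and meets $\mathbb R$ in an interval.*
2. *If $0$ and $I$ lie in different components, then $\omega_\rho=1$. Otherwise $0<\omega_\rho<1$.*
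3. *$\omega_\rho\to\omega$ as $\rho\to1$.*

*Proof.* (1) By (3) and compactness of $I$, the function $H(x+iy)$ is even in $y$ and strictly increasing in $|y|$. Shrinking $y$ to zero deforms each component, within itself, onto its intersection with $\mathbb R$. That intersection is therefore an interval, and the component is contractible.

(2) The first assertion is immediate. Suppose one component $U$ contains both $0$ and $I$. Then $U\setminus I$ is doubly connected with nondegenerate boundary components. It has a conformal map $\phi$ onto an annulus $\{1<|z|<R\}$, with $|\phi|\to1$ at $I$. Optional stopping for the bounded harmonic function $\log|\phi|$ gives $|\phi(0)|=R^{\omega_\rho}$. Hence $0<\omega_\rho<1$.

(3) Let $t_\rho$ be the Brownian exit time from $\Omega_\rho$. Path continuity gives $t_\rho\uparrow t_1$ as $\rho\uparrow1$. From the exit point of $\Omega$, an open vertical ray pointing away from $\mathbb R$ lies in $\{H>1\}$. By scaling and Blumenthal's zero–one law, planar Brownian motion hits an open ray issuing from its starting point at arbitrarily small times. The strong Markov property then gives $t_\rho\downarrow t_1$ almost surely as $\rho\downarrow1$. The hitting time of $I$ differs from $t_1$, because $H<1$ on $I$. Dominated convergence completes the proof. □

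**Proof of Theorem 4.** For $x\in(0,a)$, write $1-a=e^{-2\lambda}$ and $1-x=e^{s-\lambda}$, so that $|s|<\lambda$. Then
$$H_a(x)=\frac{x^2}{a}\cdot\frac{e^{2s\tau}-1}{e^{2s}-1},$$
where the last fraction means $\tau$ when $s=0$. This expression is strictly increasing in the real variable $\tau$. For $s\ne0$, it equals one exactly when
$$e^{2s\tau}=1+\frac{a(e^{2s}-1)}{x^2}=\frac{(a-x)^2}{(1-a)x^2}=\frac{\sinh^2((\lambda+s)/2)}{\sinh^2((\lambda-s)/2)}.$$
Equivalently,
$$\tau=\frac1s\int_{(\lambda-s)/2}^{(\lambda+s)/2}\coth v\,dv.$$
Since $\coth$ is convex on $(0,\infty)$, this average is at least $\coth(\lambda/2)=\tau_c$. The value $s=0$ corresponds to $x_0=1-\sqrt{1-a}$, where $H_a(x_0)=\tau/\tau_c$.

If $\tau<\tau_c$, it follows that $H_a<1$ on $[0,a]$. So $0$ and $I$ share a component of $\Omega$, and $0<\omega<1$.

Suppose $\tau\ge\tau_c$. The map $q\mapsto H_q(x_0)$ is convex on $(0,1)$, since each $\log u_g$ is concave. It is below one at $q=x_0<a$ and at least one at $q=a$. It is therefore increasing on $I$, so $H(x_0)=\tau/\tau_c$. By Lemma 1(1),
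$$0\text{ and }I\text{ lie in different components of }\Omega_\rho\quad\text{for }1\le\rho\le\tau/\tau_c.\tag{7}$$
In particular, $\omega=1$. □

## B. Constructing the Weights

**Lemma 2.** *Fix $\rho>\rho_0$.*

1. *If a polynomial $r$ satisfies $r(0)=1$, $\|r\|_I\le M_1$ and $\|r\|_{\Omega_\rho}\le M_2$, then $M_1^{1-\omega_\rho}M_2^{\omega_\rho}\ge1$.*
2. *Fix $\eta\in(0,\omega_\rho)$. For every $M\ge1$, there is a holomorphic $r$ on $\Omega_\rho$ with $r(0)=1$, $\|r\|_I\le CM^{\eta-\omega_\rho}$ and $\|r\|_{\Omega_\rho}\le CM^{1-\omega_\rho}$, where $C$ is independent of $M$. If $\omega_\rho=1$, one can take $\|r\|_I=0$ and $\|r\|_{\Omega_\rho}=1$.*

*Proof.* (1) This is the two-constants theorem. Apply the submean inequality to the subharmonic function $\log|r|$ at the Brownian exit point of $\Omega_\rho\setminus I$.

(2) If $\omega_\rho=1$, take the indicator of the component containing $0$. Otherwise use $U,\phi,R$ from Lemma 1. Let $\mathcal C$ be the positively oriented curve $\{|\phi|=R^\eta\}$. It surrounds $I$ and leaves $0$ outside. For an integer $k\ge1$, put
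$$F(z)=\frac1{2\pi i}\oint_{\mathcal C}\frac{\phi(v)^k}{v-z}\,dv+\begin{cases}0,&z\text{ inside }\mathcal C,\\ \phi(z)^k,&z\text{ outside }\mathcal C.\end{cases}$$
By Cauchy's formula, $F$ is unchanged when $\mathcal C$ is replaced by another level curve of $|\phi|$. So $F$ extends holomorphically to $U$.

The integral is $O(R^{\eta k})$ on $I$ and on $\{|\phi|\ge R^{\omega_\rho}\}$, since both sets have positive distance from $\mathcal C$. Together with the maximum principle, this gives, for all $k$ at least some $k_0$,
$$\|F\|_I\le CR^{\eta k},\qquad\|F\|_U\le CR^k,\qquad|F(0)|\ge\tfrac12R^{\omega_\rho k}.$$
Take $k=k_0+\lceil\log M/\log R\rceil$. Set $r=F/F(0)$ on $U$ and $r=0$ on the other components. □

The next lemma turns a holomorphic function into one table that works for all rates.

**Lemma 3.** *Fix $\rho>1$. There are $C$ and $\kappa\in(0,1)$ with the following property. For every bounded holomorphic $r$ on $\Omega_\rho$ with $r(0)=1$, there are real numbers $c(\mathbf g)$ such that, for all $q\in I$,*
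$$q\sum_{j\ge0}\sum_{\mathbf g\in[\tau]^j}c(\mathbf g)u_{\mathbf g}(q)=1-\operatorname{Re}r(q),$$
$$\sum_{\mathbf g\in[\tau]^j}c(\mathbf g)^2u_{\mathbf g}(q)\le C\kappa^{2j}\|r\|_{\Omega_\rho}^2\qquad(j\ge0).$$

*Proof.* We use two classical results [Hörmander, 1990, Sections 2.4, 2.5 and 7.4]:

- A complete, logarithmically convex Reinhardt domain is a domain of holomorphy. Every holomorphic function on it equals its absolutely convergent Taylor series at $0$.
- Every holomorphic function on a closed complex submanifold of a domain of holomorphy extends holomorphically to the domain (Cartan's extension theorem).

For $v\in\mathbb C^\tau$, let $\widetilde H(v)=\min_{q\in I}\sum_g|v_g|^2/u_g(q)$. The set $\mathcal D=\{\widetilde H<\rho\}$ is a union of centered coordinate ellipsoids, so it is a complete Reinhardt domain. The function
$$(x,q)\mapsto\sum_g\exp\big(2x_g-\log u_g(q)\big)$$
is jointly convex on $\mathbb R^\tau\times I$. The logarithmic image of $\mathcal D$ is the projection of one of its sublevel sets, and is therefore convex.

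Write $u=(u_1,\dots,u_\tau)$. Since $u_1(z)=z$, the curve $u(\mathbb C)$ is a graph. Its intersection with $\mathcal D$ is a closed submanifold, identified with $\Omega_\rho$.

The function $P(z)=(1-r(z))/z$ is holomorphic on $\Omega_\rho$. The maximum principle near $0$ gives $\|P\|_{\Omega_\rho}\le C\|r\|_{\Omega_\rho}$. Fix $\rho'\in(1,\rho)$, and let $\mathcal K=\{\widetilde H\le\rho'\}$, a compact subset of $\mathcal D$. By Cartan's theorem, restriction to the curve is a continuous surjection between Fréchet spaces of holomorphic functions, so it is an open map. Thus there is a holomorphic $\Phi(v)=\sum_m\Phi_mv^m$ on $\mathcal D$ with
$$\Phi\circ u=P,\qquad\|\Phi\|_{\mathcal K}\le C\|r\|_{\Omega_\rho},$$
where $C$ is independent of $r$.

If $\mathbf g\in[\tau]^j$ contains each $g$ exactly $m_g$ times, set $c(\mathbf g)=\operatorname{Re}\Phi_m/\binom jm$, using the multinomial coefficient. This gives the first identity.

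The second claim is immediate for $j=0$. For $j\ge1$, the polydisc with squared radii $\rho'u_g(q)m_g/j$ lies in $\mathcal K$. Cauchy's estimate, with $0^0=1$, gives
$$|\Phi_m|^2u(q)^m(\rho')^j\prod_g(m_g/j)^{m_g}\le\|\Phi\|_{\mathcal K}^2.$$
The method of types gives $\binom jm\prod_g(m_g/j)^{m_g}\ge(j+1)^{-\tau}$ [Cover and Thomas, 2006, Theorem 11.1.3]. There are at most $(j+1)^\tau$ multi-indices of degree $j$. Hence
$$\sum_{\mathbf g\in[\tau]^j}c(\mathbf g)^2u_{\mathbf g}(q)\le\sum_{|m|=j}\frac{|\Phi_m|^2u(q)^m}{\binom jm}\le(j+1)^{2\tau}(\rho')^{-j}\|\Phi\|_{\mathcal K}^2.$$
Choose $\kappa$ with $1/\rho'<\kappa^2<1$. □

Let $A^{(j)}_{i,t}$ be the $j$-th term of (4), taken to be zero if the client is inactive or remembers fewer than $j$ gaps. It depends only on that client's activity in rounds $t-j\tau,\dots,t$. The events "active at $t$, with most recent gaps $\mathbf g$", for $\mathbf g\in[\tau]^j$, are disjoint. When $t>j\tau$ or the past is infinite, they have probabilities $q_iu_{\mathbf g}(q_i)$.

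**Proof of Proposition 1.** Let $\tau>\tau_c$ and $\rho=\tau/\tau_c$. By (7), the indicator $r$ of the component of $\Omega_\rho$ containing $0$ vanishes on $I$. By Lemma 3, the weight $\sum_{j\ge0}A^{(j)}$ converges in $L^2$ and has mean one for every $q\in I$.

Let $\tau<\tau_c$, and suppose such a weight exists. Then (2) is holomorphic on the open set $\{H_a<1\}$, which contains $[0,a]$ by Supplement A. It equals one on an interval to the right of $a$. By the identity theorem it equals one at $0$, a contradiction. □

## C. Upper Bounds

**Proof of Theorem 1.** Put $M=\sqrt{nT}$. If $\tau>\tau_c$, take $\rho=\tau/\tau_c$ and the indicator $r$ just used. Otherwise choose $\rho>1$ with $\omega_\rho\ge\omega-\delta/2$, and apply Lemma 2(2) with $\eta=\delta/2$. In both cases,
$$\|r\|_I+\|r\|_{\Omega_\rho}/M\le C\sqrt\varepsilon.$$

Truncate the table of Lemma 3 at $J=\lceil\log M/\log(1/\kappa)\rceil$. Since $\sum_{\mathbf g\in[\tau]^j}u_{\mathbf g}(q)\le1$, Cauchy–Schwarz gives
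$$\mathsf b(c)\le\|r\|_I+C\kappa^J\|r\|_{\Omega_\rho}.$$
Summing the geometric bounds of Lemma 3 gives $\mathsf s(c)\le C\|r\|_{\Omega_\rho}$. Therefore the minimizing table in (5) satisfies $\mathsf b^2\le C\varepsilon$ and $\mathsf s^2\le C\varepsilon nT$.

The $J\tau$ initial rounds of a phase make its weights independent of earlier phases. Let $\bar A_i$ be the average of $A_{i,t}$ over the $L$ reporting rounds. Then $|\mathbb E\bar A_i-1|\le\mathsf b$. The variables $A^{(j)}_{i,t}$ and $A^{(j)}_{i,t'}$ are independent when $|t-t'|>j\tau$. Minkowski's inequality over $j$ thus gives
$$\operatorname{Var}\bar A_i\le\mathsf s^2/L,\qquad\mathbb EA_{i,t}^2\le\mathsf s^2.$$

Write $G^2=\frac1n\sum_i\|\nabla f_i(\boldsymbol w)\|^2$. Clients are independent and gradient noise is conditionally centered, so
$$\mathbb E\|\boldsymbol h-\nabla\Gamma(\boldsymbol w)\|^2\le\mathsf b^2G^2+\frac{\mathsf s^2}{nL}(G^2+\sigma^2)\le C\varepsilon\frac TL(G^2+\sigma^2).\qquad\square$$

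**Proof of Theorem 2.** Put $\gamma=1-\alpha/(2\beta)$ and
$$K=\Big\lceil\frac{\log(nT)}{\log(1/\gamma)}\Big\rceil,\qquad L_k=\Big\lfloor\frac T4\Big(\frac1K+(1-\sqrt\gamma)\gamma^{(K-k)/2}\Big)\Big\rfloor.\tag{8}$$
There are at most $T/2$ reporting rounds. The other rounds number $KJ\tau=O(\log^2n)\le T/2$. For large $n$, we also have $T/L_k\le C\min\{K,\gamma^{-(K-k)/2}\}$.

Smoothness gives
$$\Gamma(\boldsymbol w-\boldsymbol h/\beta)\le\Gamma(\boldsymbol w)-\frac{\|\nabla\Gamma(\boldsymbol w)\|^2}{2\beta}+\frac{\|\boldsymbol h-\nabla\Gamma(\boldsymbol w)\|^2}{2\beta}.$$
Assumptions 1 and 3 give
$$\|\nabla\Gamma(\boldsymbol w)\|^2\ge2\alpha(\Gamma(\boldsymbol w)-\Gamma^*),\qquad G^2\le2\zeta^2+\frac{4\beta^2}\alpha(\Gamma(\boldsymbol w)-\Gamma^*).$$
By Theorem 1, $\Delta_k=\mathbb E\Gamma(\boldsymbol w^k)-\Gamma^*$ therefore satisfies
$$\Delta_k\le(1-\alpha/\beta+C\varepsilon K)\Delta_{k-1}+C\varepsilon\gamma^{-(K-k)/2}.$$
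Since $\varepsilon K\to0$, the first coefficient is at most $\gamma$ for large $n$. Unrolling the recursion yields
$$\Delta_K\le\gamma^K\beta D^2/2+C\varepsilon\sum_{k\le K}\gamma^{(K-k)/2}\le C\varepsilon.\qquad\square$$

## D. Lower Bound

### D.1 Hiding One Client in a Crowd

Take $N$ clients with the same loss. Client $1$ has rate $z$ and the others have rate $q\in I$. Let $P_z$ be the law of their multiset of sessions over $T$ rounds. Its probabilities are polynomials in $z$, so $P_z$ is a complex measure of total mass one for every $z\in\mathbb C$.

**Lemma 4.** *Fix $\rho\in(0,1)$. There are $C$ and $N_0$, depending only on $a,b,\tau,\rho$, such that whenever $H_q(z)\le\rho$ and $N\ge N_0$,*
$$\sum_x\frac{|P_z(x)-P_q(x)|^2}{P_q(x)}\le e^{CT/N}-1.$$

*Proof.* Take all expectations with every client at rate $q$. Put
$$\ell(1)=\frac zq,\qquad\ell(0)=\frac{1-z}{1-q},\qquad\Lambda_{i,t}=\prod_{s\le t}\ell(\xi_{i,s}).$$
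Then $\mathbb E\ell(\xi_{i,s})=1$. Also $|\ell|\le C$, because $|z|\le1$.

Let $F_t$ be the set of clients that are blank after round $t$, that is, inactive in all rounds $s$ with $\max(t-\tau,0)<s\le t$. Every other client has an *open* session. Let $\mathcal G_t$ be the $\sigma$-field recording the multiset of sessions up to round $t$, together with the owner of each open session. Define
$$W_{i,t}=\mathbb E[\Lambda_{i,t}\mid\mathcal G_t],\qquad\bar W_t=\frac1N\sum_iW_{i,t},$$
$$Z_t=\mathbb E|\bar W_t|^2,\qquad V_t=\frac1N\mathbb E\sum_i|W_{i,t}|^2,\qquad B_t=\frac1N\mathbb E\sum_{i\in F_t}|W_{i,t}|^2.$$
These quantities are finite and equal one at $t=0$.

The $\mathcal G_t$ do not form a filtration, since owners are forgotten. For $s\le t$, let $\mathcal G_{s,t}$ be generated by $\mathcal G_s$ and all activity indicators in rounds $s+1,\dots,t$. Then
$$\mathcal G_t\subseteq\mathcal G_{s,t},\qquad\mathbb E[\Lambda_{i,t}\mid\mathcal G_{s,t}]=W_{i,s}\prod_{s<v\le t}\ell(\xi_{i,v}).\tag{9}$$
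We combine (9) with conditional Jensen three times.

*Step 1: the average.* Take $s=t-1$. The factors $\ell(\xi_{i,t})$ have mean one and are independent of each other and of the past. Hence
$$Z_t\le\mathbb E\Big|\frac1N\sum_iW_{i,t-1}\ell(\xi_{i,t})\Big|^2\le Z_{t-1}+\frac CNV_{t-1}.\tag{10}$$

*Step 2: open sessions.* Let $E\in\mathcal G_t$ be the event that client $i$ has an open session with gaps $\mathbf g$, followed by $l\in\{0,\dots,\tau-1\}$ idle rounds. These data determine the session's first round $s+1\le t$. The event $E$ says that $i\in F_s$ and prescribes its activity in rounds $s+1,\dots,t$. By (9),
$$\mathbb E\big[|W_{i,t}|^2\mathbf 1_E\big]\le\mathbb E\big[|W_{i,s}|^2\mathbf 1_{i\in F_s}\big]\,\frac{|z|^2}q\,\frac{|u_{\mathbf g}(z)|^2}{u_{\mathbf g}(q)}\Big(\frac{|1-z|^2}{1-q}\Big)^l.$$
Sum over $i,l,\mathbf g$. Since
$$\sum_{\mathbf g}\frac{|u_{\mathbf g}(z)|^2}{u_{\mathbf g}(q)}=\sum_{j\ge0}H_q(z)^j\le\frac1{1-\rho},$$
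adding the blank clients gives
$$V_t\le C\max_{s\le t}B_s.\tag{11}$$

*Step 3: blank clients.* Swapping the histories of two clients in $F_t$ preserves both their probability and the atom of $\mathcal G_t$. So $W_{i,t}$ takes the same value for all $i\in F_t$. Put $s=\max(t-\tau,0)$, and read $0/0$ as $0$. Since $F_t$ is $\mathcal G_t$-measurable, (9) gives
$$NB_t=\mathbb E\frac{|\sum_{i\in F_t}W_{i,t}|^2}{|F_t|}\le|\ell(0)|^{2(t-s)}\,\mathbb E\frac{|\sum_{i\in F_t}W_{i,s}|^2}{|F_t|}.$$
The set $F_t$ is independent of $\mathcal G_s$. Given its size $k$, it is a uniform subset. By the variance formula for sampling without replacement, the conditional mean of the last numerator is at most $k^2|\bar W_s|^2+\frac kN\sum_i|W_{i,s}|^2$. Hence
$$B_t\le C(Z_s+V_s/N).\tag{12}$$

*Conclusion.* Use stars for running maxima. Inequalities (11) and (12) give $V_t^*\le C(Z_t^*+V_t^*/N)$. Thus $V_t^*\le CZ_t^*$ for $N\ge N_0$. Then (10) gives $Z_t^*\le(1+C/N)Z_{t-1}^*$, so $Z_T\le e^{CT/N}$.

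Let $X$ be the multiset of sessions. By symmetry among clients,
$$\frac{P_z(X)}{P_q(X)}=\mathbb E[\Lambda_{1,T}\mid X]=\mathbb E[\bar W_T\mid X].$$
This variable has mean one and second absolute moment at most $Z_T$. □

### D.2 Proof of Theorem 3

The proof turns an accurate protocol into a polynomial that equals one at $0$, is small on $I$, and is controlled on $\Omega_\rho$. Lemma 2 then limits the accuracy.

**Reduction to counting.** Put $\vartheta=\min(D,\zeta/\alpha)$. Give client $i$ a type $y_i\in\{0,1\}$ and the loss $\frac\alpha2\|\boldsymbol w-\vartheta y_i\boldsymbol e_1\|^2$, with exact gradients. Assumptions 1–3 hold. With $S=\sum_iy_i$, the excess loss is $\frac\alpha2\|\boldsymbol w-\vartheta(S/n)\boldsymbol e_1\|^2$.

Suppose a protocol has worst-case excess loss $\alpha\vartheta^2\nu^2/2$. Rescale the first coordinate of its output and average over its internal randomness. By Section 2.2 and Jensen's inequality, this gives a function $\hat S(X)$ with
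$$\mathbb E(\hat S-S)^2\le n^2\nu^2\tag{13}$$
for all types and all rates in $I$.

**The population.** Fix $\rho_0<\rho<\rho'<1$. By compactness, there is a finite set $Q\subset I$ such that each $z\in\overline{\Omega_\rho}$ satisfies $H_q(z)<\rho'$ for some $q\in Q$. Let $k$ be either $1$ or $\lceil\log^2n\rceil$. Let $x_1,\dots,x_k$ be the zeros of the degree-$k$ Chebyshev polynomial scaled to $I$. Put $N=\lfloor n/(4|Q|)\rfloor$ and $m=\lfloor n/(4k)\rfloor$. The population consists of:

- *Crowds.* For each $q\in Q$ and each type, there are $N-1$ clients of that rate and type.
- *Groups.* For each $j\le k$, there are $m$ clients of rate $x_j$, of whom $Y_j$ have type $1$. The $Y_j$ are independent and uniform on $\{0,\dots,m\}$.
- *A probe.* One client has type $y$ and rate $z$.
- *Fillers.* The remaining clients have type $0$ and rate $a$.

Let $\mu_y(z)$ be the mean of $\hat S$, averaged also over the $Y_j$. It is a polynomial in $z$. Define
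$$r(z)=1-\mu_1(z)+\mu_0(z).$$
A probe of rate zero never appears. Therefore $\mu_1(0)=\mu_0(0)$ and $r(0)=1$.

**Values at the nodes.** At $z=x_j$, the probe and group $j$ form $m+1$ clients of the same rate. Let $e_j(l)$ be the mean of $\hat S-S$ when exactly $l$ of them have type $1$, averaged over the other groups. By anonymity, it does not matter which $l$ clients these are. By (13), $|e_j(l)|\le n\nu$. Changing the probe's type from $0$ to $1$ raises $S$ by one, so
$$-r(x_j)=\frac1{m+1}\sum_{l=0}^m\big(e_j(l+1)-e_j(l)\big)=\frac{e_j(m+1)-e_j(0)}{m+1}.$$
Consequently,
$$|r(x_j)|\le8k\nu.\tag{14}$$

**Values in the complex domain.** For $z\in\Omega_\rho$, choose $q\in Q$ with $H_q(z)<\rho'$, and condition on the $Y_j$. The sessions of the probe and of the crowd with type $y$ and rate $q$ have law $P_z$. They are independent of all other sessions.

The measure $P_z-P_q$ has total mass zero, so we may replace $\hat S$ by $\hat S-S$ when integrating against it. Apply Cauchy–Schwarz, then (13) to the instance with probe rate $q$, and then Lemma 4. Averaging over the $Y_j$ gives
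$$|\mu_y(z)-\mu_y(q)|\le n\nu\sqrt{e^{CT/N}-1}\le C\nu\sqrt{nT},$$
where the last step uses $T\le n$. The same bound holds for $|\mu_y(0)-\mu_y(q)|$, because $H_q(0)=0$. Therefore
$$\|r-1\|_{\Omega_\rho}\le C\nu\sqrt{nT}.\tag{15}$$

**The parametric bound.** Take $k=1$. Evaluating (14) and (15) at $x_1$ gives $1\le8\nu+C\nu\sqrt{nT}$. Thus $\nu^2\ge1/(CnT)$, which is one of the two claimed bounds. It also lets us rewrite (15), for either choice of $k$, as $\|r\|_{\Omega_\rho}\le C\nu\sqrt{nT}$.

**The harmonic-measure bound.** Take $k=\lceil\log^2n\rceil$. The set $\Omega_\rho$ contains a fixed closed elliptical region with foci $a$ and $b$. Bernstein's theorem [Trefethen, 2019, Theorem 8.2] gives a polynomial $p$ of degree less than $k$ with
$$\|r-p\|_I\le C\theta^k\|r\|_{\Omega_\rho},$$
where $\theta<1$ depends only on the ellipse. For large $n$, the right side is at most $\nu$.

By discrete orthogonality, each Chebyshev coefficient of $p$ has modulus at most $2\max_j|p(x_j)|$. Hence $\|p\|_I\le2k\max_j|p(x_j)|$. With (14), this gives $\|r\|_I\le Ck^2\nu$. Lemma 2(1) now yields
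$$1\le(Ck^2\nu)^{1-\omega_\rho}\big(C\nu\sqrt{nT}\big)^{\omega_\rho}\le Ck^2\nu\,(nT)^{\omega_\rho/2}.$$
By Lemma 1(3), we may choose $\rho<1$ at the outset so that $\omega_\rho\le\omega+\delta/2$. Since $k^4\le n^{\delta/2}$ for large $n$, we obtain $\nu^2\ge C^{-1}(nT)^{-\omega-\delta}$. □

**Remark 1 (No Memory).** If $\tau=0$, all clients are always blank, so $V_t=Z_t$ in Lemma 4. Inequality (10) alone then proves that lemma on any fixed disc centered at $0$, with $C$ depending on the radius. Supplement D.2 applies with this disc in place of $\Omega_\rho$. By the argument for (6), the resulting exponent tends to zero as the radius grows. Hence $\mathcal R_0(n,T)\ge(nT)^{-o(1)}$ for $T\le n$.
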